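# Exact Bahadur–Kiefer Laws for the Median Absolute Deviation and Its Modifications, Pointwise and over Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d. data, Mazumder and Serfling (2009) bounded the Bahadur remainder of the sample median absolute deviation (MAD) by $O((\log n/n)^{3/4})$ almost surely. We determine this remainder exactly, under weaker conditions. Their nondegeneracy conditions are kept, but second derivatives are replaced by first order expansions with error $o(|h|^{3/2})$. The almost sure order is then $(\log\log n/n)^{3/4}$, with an explicit constant, and $n^{3/4}$ times the remainder has a normal scale mixture as its limit law.

Our main result concerns the largest remainder over a regular set of projection directions and a compact interval of quantile levels of the absolute deviations, the two having positive total dimension. It assumes nondegenerate projected densities that are Hölder of order above $1/2$, and a decay bound on two-dimensional projections. The exact order is then $n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}$, and we find the constant and the limit law. These involve a two-regime formula, because one estimated median serves all levels. All results cover the modified MAD with shift $k=o(n^{1/4})$.

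*AMS Subject Classification:* Primary 60F15; Secondary 62G20, 62G30.

*Key words and phrases:* Median absolute deviation; Bahadur–Kiefer representation; Law of iterated logarithm; Projection pursuit.

## 1 Introduction

The MAD is the standard robust companion of the median, both for univariate data and across the projections of multivariate data. Its asymptotic theory rests on a linear approximation, and the accuracy of that approximation is our subject. For ordinary quantiles, Kiefer (1967, 1970) replaced the bound of Bahadur (1966) by exact laws. For the MAD, Mazumder and Serfling (2009) proved an upper bound of Bahadur's type. Here we obtain the exact laws, for one distribution and simultaneously over projections.

We begin with the definitions. Let $X$ have distribution function $F$ and median $\nu=F^{-1}(1/2)$. For $0<p<1$, let $\zeta$ be the $p$th quantile of $|X-\nu|$. The MAD is the case $p=1/2$.

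Let $\widehat F_n$ be the empirical distribution function of i.i.d. copies $X_1,\dots,X_n$, and fix a nonrandom sequence $\theta_n=o(n^{-3/4})$. We consider any estimators satisfying
$$\widehat F_n(\widehat\nu_n-)-\theta_n\le \tfrac12\le \widehat F_n(\widehat\nu_n)+\theta_n,\qquad
\widehat G_n(\widehat\zeta_n-)-\theta_n\le p\le \widehat G_n(\widehat\zeta_n)+\theta_n, \tag{1}$$
where $\widehat G_n$ is the empirical distribution function of the deviations $|X_j-\widehat\nu_n|$.

The modified MAD of Tyler (1994) and Gather and Hilker (1997) averages the ordered deviations of ranks $\lfloor (n+k)/2\rfloor$ and $\lfloor (n+k+1)/2\rfloor$. It satisfies (1) with $p=1/2$ whenever $k=o(n^{1/4})$, and $k=1$ gives the usual sample MAD.

That modification was designed for procedures, such as the Stahel–Donoho estimator, that use the median and MAD of *every* projection of the data. For them the relevant error is the largest remainder over all directions. Its analysis differs from that for ordinary quantiles because the statistic has two stages. The second stage varies with both direction and level, while the first varies with direction only.

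Section 2 states and discusses the results. The strong, weak and uniform laws are proved in Sections 3, 4 and 5, respectively.

## 2 Exact Strong, Weak and Uniform Laws

Put $y_0=\nu$ and $y_\pm=\nu\pm\zeta$. For $i\in\{0,+,-\}$ write
$$f_i=F'(y_i),\qquad r_i(h)=F(y_i+h)-F(y_i)-f_ih,$$
and let $g=f_++f_-$, $\beta=f_--f_+$ and $\alpha=F(y_+)+F(y_-)$. The pointwise results use the following condition.

(**K**) $F$ is differentiable at $y_0$ and $y_\pm$, with $f_0>0$ and $g>0$, and
$$|r_+(h)|+|r_-(h)|+|\beta r_0(h)|=o(|h|^{3/2}),\quad h\to0.$$

Condition (**S**) of Mazumder and Serfling (2009) requires second derivatives at the three points and implies (**K**). We do not assume continuity of $F$ near these points. When $\beta=0$, only a positive first derivative is needed at $\nu$.

Define $Y_n=(A_n,B_n)$ and the remainder $\Delta_n$ by
$$A_n=\frac{1/2-\widehat F_n(\nu)}{f_0},\qquad 
B_n=\frac{p-[\widehat F_n(y_+)-\widehat F_n(y_-)]}{g}+\frac{\beta}{g}A_n,\qquad 
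\widehat\zeta_n-\zeta=B_n+\Delta_n. \tag{2}$$
(Display (7) of Mazumder and Serfling has the opposite sign before $\beta$. Their displays (18) and (19) give the sign used here.)

The vector $w_n=n^{1/2}Y_n$ has covariance matrix $\Sigma$ with entries
$$\sigma_{11}=\frac1{4f_0^2},\qquad \sigma_{12}=\frac{\beta+2(1-\alpha)f_0}{4gf_0^2},\qquad 
\sigma_{22}=\frac1{g^2}\Big(p(1-p)+\frac{\beta(1-\alpha)}{f_0}+\frac{\beta^2}{4f_0^2}\Big).$$
It is nonsingular, since $F$ charges $(y_-,\nu]$, $(\nu,y_+]$ and the complement of their union.

For $w=(a,b)$ put
$$V_0(w)=\frac{\beta^2|a|}{g^2f_0},\qquad V_1(w)=\frac{f_+|a+b|+f_-|a-b|}{g^2},\qquad V=V_0+V_1.$$
Then $V$ is a norm on $\mathbb R^2$. Its maximum over the ellipse $\mathcal E=\{\Sigma^{1/2}\xi:|\xi|\le1\}$ is
$$\Lambda=g^{-2}\max_{s,s'=\pm1}(v_{ss'}'\Sigma v_{ss'})^{1/2},\qquad v_{ss'}=(\beta^2/f_0+sf_++s'f_-,\ sf_+-s'f_-)'.$$

**Theorem 1** *(Exact strong law).* *Under* (**K**), *almost surely the sequence $(n/\log\log n)^{3/4}\Delta_n$ is bounded and its set of limit points is $[-C_F,C_F]$, where*
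$$C_F=2^{5/4}3^{-3/4}\Lambda^{1/2}>0.$$

**Theorem 2** *(Exact weak law).* *Under* (**K**),
$$\big(n^{1/2}(\widehat\nu_n-\nu),\ n^{1/2}(\widehat\zeta_n-\zeta),\ n^{3/4}\Delta_n\big)\xrightarrow{d}\big(W,\ V(W)^{1/2}Z\big),$$
*where $W\sim N(0,\Sigma)$ and $Z\sim N(0,1)$ are independent.*

Now let $X$ take values in $\mathbb R^d$, with $d\ge1$ fixed. Let $\mathcal U$ be a nonempty compact subset of the unit sphere $\mathbb S^{d-1}$ that is *regular of dimension $m$*. By this we mean that there is $c>0$ such that, for $u\in\mathcal U$ and $0<\delta\le\rho\le1$, every maximal $\delta$-separated subset of $\{v\in\mathcal U:|v-u|\le\rho\}$ has between $c(\rho/\delta)^m$ and $c^{-1}(\rho/\delta)^m$ points. The sphere has $m=d-1$, and a finite set has $m=0$.

Let $I=[p_1,p_2]\subset(0,1)$, with $\kappa=1$ if $p_1<p_2$ and $\kappa=0$ if $p_1=p_2$. Put $T=\mathcal U\times I$. For $t=(u,p)\in T$, all the quantities above are formed from the projected data $u'X_j$ at level $p$, with a common $\theta_n$, and are indexed by $t$. Probabilities are understood as outer probabilities where necessary.

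(**U**) (i) Each $u'X$ has a density $f_u$, and $(u,y)\mapsto f_u(y)$ is Hölder of some order $\gamma\in(1/2,1]$ on bounded subsets of $\mathbb S^{d-1}\times\mathbb R$. Also $f_0(t)>0$ and $g(t)>0$ for $t\in T$.

(ii) If $d\ge2$, there are $C,\eta>0$ such that, for all orthonormal $u,v$, the pair $(u'X,v'X)$ has a density bounded by $C(1+|x|)^{-2-\eta}$.

Integration over affine subspaces shows that (**U**) holds if $X$ has a positive $C^1$ density $f$ with $f+|\nabla f|\le C(1+|x|)^{-d-\eta}$. This includes all nonsingular normal and multivariate $t$ laws, and their finite mixtures.

With $V_0,V_1,V$ evaluated at $t$ and $w$, define
$$\begin{aligned}\Phi_t(w)&=\max\{x_0\sqrt{V_0}+x_1\sqrt{V_1}:\ x_0^2\le m,\ x_0^2+x_1^2\le m+\kappa\}\\
&=\begin{cases}\sqrt{(m+\kappa)V}, & \kappa V_0\le mV_1,\\ \sqrt{mV_0}+\sqrt{V_1}, & \kappa V_0>mV_1,\end{cases}\end{aligned} \tag{3}$$
and put
$$R_n=n^{3/4}(\log n)^{-1/2}\sup_{t\in T}|\Delta_n(t)|.$$

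**Theorem 3** *(Exact uniform law).* *Assume* (**U**) *and $m+\kappa>0$. Then*
$$R_n-\sup_{t\in T}\Phi_t(w_n(t))\xrightarrow{a.s.}0.$$

**Corollary 4** *Under the assumptions of Theorem 3,*
$$\limsup_{n\to\infty}\frac{R_n}{(\log\log n)^{1/4}}=2^{1/4}\max_{t\in T}\max_{w\in\mathcal E_t}\Phi_t(w)\quad a.s.,$$
*and $R_n\xrightarrow{d}\sup_{t\in T}\Phi_t(W(t))$, where $W(\cdot)$ is the centered Gaussian process with the covariance of $w_n(\cdot)$. In particular, for the MAD over all directions in $\mathbb R^d$, $d\ge2$,*
$$\limsup_{n\to\infty}\frac{n^{3/4}\sup_u|\Delta_n(u,1/2)|}{(\log n)^{1/2}(\log\log n)^{1/4}}=2^{1/4}\Big((d-1)\max_u\Lambda(u,1/2)\Big)^{1/2}\quad a.s.$$

**Remark 5** *Special cases and sharpness.* (i) For symmetric $F$ and $p=1/2$,
$$\Lambda=\frac1{4f_+\min(f_0,2f_+)}.$$
With the median known, Kiefer's constant corresponds to $\Lambda=1/(8f_+^2)$. Thus estimating the median has no effect on $B_n$, yet it enlarges $C_F$ exactly when $f_0<2f_+$. For standard normal data $C_F\approx1.465$, against $1.161$ with known median. The last constant in Corollary 4 is then about $1.670\sqrt{d-1}$.

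(ii) When $\kappa=1$, the second regime in (3) occurs for some $w$ exactly when $\beta^2>2mf_0\min(f_+,f_-)$. For a single distribution and an interval of levels, $m=0$ and $\Phi=\sqrt{V_1}$. So $V_0$ enters the pointwise laws but disappears from this uniform one.

(iii) The smoothness in (**K**) is sharp on the Hölder scale. Let $F$ be continuous and symmetric, with $f_0,g>0$ and $r_+(h)=\tau|h|^q$ near $0$, where $\tau\ne0$ and $1<q\le3/2$. Identity (8) below then adds to $\Delta_n$ the term
$$-\tau g^{-1}(|a+b|^q+|a-b|^q),\qquad (a,b)=(\widehat\nu_n-\nu,\widehat\zeta_n-\zeta).$$
For $q=3/2$, the limit law of $n^{3/4}\Delta_n$ acquires a nonzero mean. For $q<3/2$, the remainder has exact order $n^{-q/2}$ in probability. The same identity shows that taking $k\sim\tau n^{1/4}$ in the modified MAD shifts the limit law in Theorem 2 by $\tau/(2g)$. □

**Remark 6** *Relation to earlier work.* (i) Weak representations with error $o_p(n^{-1/2})$ go back to Hall and Welsh (1985). Mazumder and Serfling (2009) proved $\Delta_n=O((\log n/n)^{3/4})$ almost surely under (**S**), for fixed $k$. Liu, Liu and Hu (2018) gave a bootstrap analogue with error $O(n^{-3/4}\log n)$. Neither of these two papers gives a lower bound or a constant.

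(ii) Theorems 1 and 2 are the counterparts of the results of Kiefer (1967). Deriving such laws from joint global and local limit theorems is the method of Deheuvels and Mason (1992), and we follow it. The pair (median, MAD) is an M-estimator, so the order and general form of these two laws are to be expected from the theories of Arcones (1994), He and Shao (1996) and Arcones and Mason (1997). Our contribution there is the explicit laws under (**K**) and (1). Those theories treat a single finite-dimensional parameter and do not give Theorem 3.

(iii) Zuo, Cui and He (2004) use a linearization of the projected MAD with uniform error $o_p(n^{-1/2})$. We know of no earlier exact uniform rate for it.

(iv) The models for Theorem 3 are the uniform laws of Kiefer (1970) and Deheuvels and Mason (1990). For ordinary projected quantiles, Ahidar-Coutrix and Berthet (2016) gave upper bounds. Ahidar-Coutrix (2026) showed that, over all levels and an $m$-dimensional manifold of directions, Kiefer's constant is multiplied by $\sqrt{m+1}$ for densities that are bounded, continuous and positive on a bounded connected open set of full mass. The dimension count behind the first regime of (3) is the same as there, while the second regime has no one-stage counterpart. We allow unbounded support, but need more smoothness and exclude extreme levels.

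(v) Formula (3) is the ground state energy of the two-level generalized random energy model of Derrida (1985). The proof shows that the remainder has this structure locally. □

## 3 Proof of the Strong Law

We write $\ell=\log n$ and $S_n(\phi)=\phi(X_1)+\dots+\phi(X_n)$. The letters $c,C$ denote positive nonrandom constants that may change from line to line. For $w=(a,b)$ set
$$h_0=a,\qquad h_\pm=a\pm b,\qquad c_0=-\frac{\beta}{gf_0},\qquad c_\pm=\mp\frac1g,$$
and define
$$\delta_i(h)=(\widehat F_n-F)(y_i+h)-(\widehat F_n-F)(y_i),\qquad D_n(w)=\sum_ic_i\delta_i(h_i).$$
Thus $D_n(w)=n^{-1}S_n(\chi_w)$, where $\chi_w$ is a centered combination of the indicators of three intervals, disjoint for small $w$. Differentiability gives, as $\varepsilon\downarrow0$,
$$\operatorname{Var}\chi_{\varepsilon w}=\varepsilon V(w)+o(\varepsilon),\qquad E|\chi_{\varepsilon w}|=O(\varepsilon),\qquad \|\chi_{\varepsilon w}\|_\infty\le C. \tag{4}$$
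Finally, put $\widehat Y_n=(\widehat\nu_n-\nu,\widehat\zeta_n-\zeta)$ and
$$\varepsilon_n=(2\log\log n/n)^{1/2},\qquad \xi_n=\Sigma^{-1/2}Y_n/\varepsilon_n,\qquad z_n(w)=\varepsilon_n^{-3/2}D_n(\varepsilon_nw).$$

**Proof of Theorem 1.** The argument uses Lemmas 7–10 below. By the classical law of the iterated logarithm, $\xi_n$ is almost surely bounded. Lemmas 8 and 9(i) therefore give
$$\varepsilon_n^{-3/2}\Delta_n=z_n(\Sigma^{1/2}\xi_n)+o(1)\quad a.s., \tag{5}$$
and this sequence is bounded.

Lemma 10 holds almost surely for all rational $(w,\lambda,\mu)$ at once. By Lemma 9(i), it then holds for all $(w,\lambda,\mu)$ at once. Hence, for each $w\ne0$, the limit points of $(\xi_n,z_n(w)/V(w)^{1/2})$ lie in the unit ball of $\mathbb R^3$. They include every point of the unit sphere, since such a point is the unique maximizer of a linear functional on the ball. Also $z_n(0)=0$.

Suppose that (5) converges to $z$ along a subsequence. We may assume that $\xi_n\to\xi$ along it. With $w=\Sigma^{1/2}\xi$, Lemma 9(i) gives $z_n(w)\to z$, so
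$$z^2\le V(\Sigma^{1/2}\xi)(1-|\xi|^2).$$
Conversely, for each $0<|\xi|\le1$, both values of $z$ giving equality are limit points of (5). By continuity these values fill the symmetric interval with right endpoint
$$\max_{0\le s\le1}\{\Lambda s(1-s^2)\}^{1/2}=(2\Lambda)^{1/2}3^{-3/4}.$$
Since $\varepsilon_n^{3/2}=2^{3/4}(\log\log n/n)^{3/4}$, the theorem follows. □

The first lemma is stated in $\mathbb R^d$ for later use.

**Lemma 7** *Let $P$ be the law of $X$ in $\mathbb R^d$. Almost surely, for all large $n$, all $0\le j<n$ and every intersection $\Omega$ of two open or closed half-spaces,*
$$|(S_n-S_j)(\mathbf 1_\Omega-P(\Omega))|\le C\big(\sqrt{(n-j)P(\Omega)\ell}+\ell\big).$$

**Proof.** We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class with shatter coefficients $s(\cdot)$ and an empirical measure $P_N$, they state that with probability at least $1-2\delta$, on the whole class,
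$$P-P_N\le2(P\lambda/N)^{1/2},\qquad P_N-P\le2(P_N\lambda/N)^{1/2},$$
where $\lambda=\log(4s(2N)/\delta)$. Together these imply $|P_N-P|\le C\{(P\lambda/N)^{1/2}+\lambda/N\}$. Our class has polynomial shatter coefficients. Apply the bound to each block $X_{j+1},\dots,X_n$ with $\delta=n^{-3}$, and use the Borel–Cantelli lemma. □

**Lemma 8** *Under* (**K**), *almost surely*
$$\widehat Y_n-Y_n=o(|Y_n|)+o(n^{-3/4}),\qquad \Delta_n=D_n(\widehat Y_n)+o(|\widehat Y_n|^{3/2})+o(n^{-3/4}).$$

**Proof.** The Glivenko–Cantelli theorem and $f_0>0$ give $\widehat\nu_n\to\nu$. For $\varepsilon>0$, since $g>0$, we then have eventually
$$\widehat G_n(\zeta+\varepsilon)\ge\widehat F_n(y_++\varepsilon/2)-\widehat F_n(y_--\varepsilon/2)>p+\theta_n,$$
and similarly $\widehat G_n(\zeta-\varepsilon)<p-\theta_n$. Hence $\widehat Y_n\to0$.

Evaluate the $h_i$ at $(a,b)=\widehat Y_n$, and let $J_i$ be the jump of $\widehat F_n$ at $y_i+h_i$. By (1),
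$$\widehat F_n(y_0+h_0)=\tfrac12+e_0,\qquad \widehat F_n(y_++h_+)-\widehat F_n(y_-+h_-)=p+e_1, \tag{6}$$
with $|e_0|\le\theta_n+J_0$ and $|e_1|\le\theta_n+J_++J_-$. Substituting
$$\widehat F_n(y_i+h)=\widehat F_n(y_i)+f_ih+r_i(h)+\delta_i(h)$$
into (6) gives the exact identities
$$f_0(a-A_n)=e_0-r_0(a)-\delta_0(a), \tag{7}$$
$$b-B_n=\Delta_n=D_n(\widehat Y_n)+\sum_ic_ir_i(h_i)-c_0e_0+e_1/g. \tag{8}$$

The mass of $F$ at $y_i+h_i$ is $\pi_i=r_i(h_i)-r_i(h_i-)$. Thus $\pi_i=o(|h_i|)$ and $c_i\pi_i=o(|h_i|^{3/2})$. Lemma 7 and the inequality between arithmetic and geometric means give
$$J_i\le2\pi_i+C\ell/n,\qquad |\delta_i(h_i)|\le|h_i|/\ell+C\ell^2/n.$$
So (7) and (8) yield $\widehat Y_n-Y_n=o(|\widehat Y_n|)+o(n^{-3/4})$, which implies the first assertion. The second follows from (8) and (**K**). □

**Lemma 9** *Assume* (**K**) *and fix $M>0$. For a function $z$, let $\omega(z,\eta)$ be the supremum of $|z(w)-z(w')|$ over $|w|,|w'|\le M$ with $|w-w'|\le\eta$.*

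*(i) Almost surely, $\lim_{\eta\downarrow0}\limsup_n\omega(z_n,\eta)=0$. In particular, $z_n$ is bounded on $\{|w|\le M\}$, uniformly in large $n$.*

*(ii) For $\tilde z_n(w)=n^{3/4}D_n(n^{-1/2}w)$ and every $\varepsilon>0$, $\lim_{\eta\downarrow0}\limsup_nP(\omega(\tilde z_n,\eta)>\varepsilon)=0$.*

**Proof.** By the quantile transformation we may write
$$\delta_i(h)=n^{-1/2}[\alpha_n(F(y_i+h))-\alpha_n(F(y_i))],$$
with $\alpha_n$ a uniform empirical process. Suppose that $\tau_n\downarrow0$, $n\tau_n\uparrow\infty$ and $n\tau_n/\log\log n\to\infty$. The process $\tau_n^{-1/2}\alpha_n(\tau_ns)$, $0\le s\le1$, converges weakly to Brownian motion. After division by $(2\log\log n)^{1/2}$, it is almost surely relatively compact in the uniform norm, with Strassen's set of continuous functions as limit set (Mason, 1988).

Rotation and reflection modulo 1 transfer both facts to the increments on either side of $F(y_i)$. Take $\tau_n$ to be a large multiple of $\varepsilon_n$ for (i), and of $n^{-1/2}$ for (ii). The claims follow because $[F(y_i+\varepsilon s)-F(y_i)]/\varepsilon\to f_is$ uniformly for bounded $s$. □

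**Lemma 10** *Under* (**K**), *for $w,\lambda\in\mathbb R^2$ and $\mu\in\mathbb R$,*
$$\limsup_{n\to\infty}\{\lambda'\xi_n+\mu z_n(w)\}=\sigma:=(|\lambda|^2+\mu^2V(w))^{1/2}\quad a.s.$$

**Proof.** The case $\sigma=0$ is trivial, so let $0<\eta<\sigma$. Write $Y_n=n^{-1}S_n(\psi)$, with $\psi$ bounded and centered. The expression in braces is $S_n(\phi_n)/(n\varepsilon_n)$, where
$$\phi_n=\lambda'\Sigma^{-1/2}\psi+\mu\varepsilon_n^{-1/2}\chi_{\varepsilon_nw}.$$
By (4), $\operatorname{Var}\phi_n\to\sigma^2$ and $\varepsilon_n\|\phi_n\|_\infty\to0$.

For the upper bound, the maximal form of Bernstein's inequality gives, for large $n$,
$$P\Big(\max_{n'\le n}|S_{n'}(\phi_n)|>(\sigma+\eta)n\varepsilon_n\Big)\le(\log n)^{-1-c}.$$
This is summable along $n_j=\lfloor q^j\rfloor$ for any $q>1$. For $n_{j-1}<n\le n_j$ and $\tau=\varepsilon_{n_j}/\varepsilon_n$, we therefore have, almost surely,
$$\lambda'\xi_n+\mu\tau^{-1/2}z_n(\tau w)=\frac{S_n(\phi_{n_j})}{n\varepsilon_n}\le(\sigma+\eta)q^{1/2}+o(1).$$
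Here $q^{-1/2}-o(1)\le\tau\le1$. Letting $q\downarrow1$ and $\eta\downarrow0$, and using Lemma 9(i), gives the upper bound.

For the lower bound, take $n_j=q^j$ with $q$ a large integer. Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1) says the following. A sum of independent centered variables bounded by $K$, with variance $s^2$, exceeds $xs$ with probability at least $\exp\{-(1+o(1))x^2/2\}$ as $x\to\infty$ and $xK/s\to0$. Hence the independent events
$$(S_{n_j}-S_{n_{j-1}})(\phi_{n_j})>(\sigma-\eta)(1-1/q)^{1/2}n_j\varepsilon_{n_j}$$
eventually have probability at least $1/j$, and so occur infinitely often. Bernstein's inequality and the Borel–Cantelli lemma also give, for all large $j$,
$$|S_{n_{j-1}}(\phi_{n_j})|\le(\sigma+\eta)q^{-1/2}n_j\varepsilon_{n_j}.$$
Let $q\to\infty$ and $\eta\downarrow0$. □

## 4 Proof of the Weak Law

**Proof of Theorem 2.** Since $w_n=O_p(1)$, Lemmas 8 and 9(ii) give
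$$n^{1/2}\widehat Y_n=w_n+o_p(1),\qquad n^{3/4}\Delta_n=\tilde z_n(w_n)+o_p(1).$$
For fixed $w$, (4) and Lindeberg's theorem give $(w_n,\tilde z_n(w))\xrightarrow{d}(W,V(w)^{1/2}Z)$.

Partition $[-M,M]^2$ into finitely many squares of side at most $\eta$. Let $[w]$ be the center of the square containing $w$, with $[w]=0$ outside $[-M,M]^2$. The boundaries of the squares are null sets for $W$, so summing over the cells gives
$$(w_n,\tilde z_n([w_n]))\xrightarrow{d}(W,V([W])^{1/2}Z).$$
Now let $\eta\downarrow0$ and then $M\to\infty$, using Lemma 9(ii) and the tightness of $w_n$. □

## 5 Proof of the Uniform Law

The three intervals defining $D_n(t,w)$ now correspond to three slabs with normal $u$. The central slab depends only on $(u,w)$, while the two outer slabs also depend on $p$. Put
$$Q_n(t,w)=n^{3/4}\ell^{-1/2}D_n(t,n^{-1/2}w).$$
We use the subsequence $n_j=\lfloor e^{\sqrt j}\rfloor$. For $N=n_j$, let $\rho=(\log N)^{-4}$ and, for $t_0=(u_0,p_0)$,
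$$\mathcal B(t_0)=\{(u,p)\in T:|u-u_0|\le\rho,\ |p-p_0|\le\rho\}.$$

**Proof of Theorem 3.** We use Lemmas 11–13 below. By Lemma 12(i)–(iii), almost surely
$$R_n=\sup_{t\in T}|Q_n(t,w_n(t))|+o(1).$$
For a large nonrandom $K$, moreover, all $w_n(t)$ with $N=n_j\le n<n_{j+1}$ eventually lie in the disc of radius $K(\log N)^{1/2}$. Choose nonrandom $\rho$-dense subsets $T_N$ of $T$ and $\mathcal W_N$ of this disc, each with at most $(\log N)^C$ points.

For $t_0\in T_N$, let $w\in\mathcal W_N$ be nearest to $w_n(t_0)$. By Lemma 12(iii), $w_n(t)-w\to0$ uniformly in $t_0$ and $t\in\mathcal B(t_0)$. Parts (ii) and (iv) of that lemma then give, with the same uniformity,
$$Q_n(t,w_n(t))=Q_N(t,w)+o(1).$$
From (3) and Lemma 11,
$$|\Phi_t(w)-\Phi_{t'}(w')|\le C\big(|w-w'|+|w|\,|t-t'|^{1/2}\big)^{1/2}, \tag{9}$$
so also $\Phi_t(w_n(t))=\Phi_{t_0}(w)+o(1)$. Lemma 13, applied to $T_N\times\mathcal W_N$, now yields
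$$\sup_{t\in\mathcal B(t_0)}|Q_n(t,w_n(t))|=\sup_{t\in\mathcal B(t_0)}\Phi_t(w_n(t))+o(1),$$
uniformly in $t_0\in T_N$. Maximizing over $t_0$ completes the proof. □

**Proof of Corollary 4.** The empirical process indexed by half-spaces satisfies the uniform central limit theorem (Dudley, 1978). After division by $(2\log\log n)^{1/2}$, it is almost surely relatively compact in the uniform norm, with limit set
$$\Big\{H\mapsto\int_H\phi\,dP:\ \int\phi\,dP=0,\ \int\phi^2dP\le1\Big\}$$
(Kuelbs and Dudley, 1980). The process $w_n(\cdot)$ is its image under a bounded linear map, and the values at $t$ of the image of the limit set form $\mathcal E_t$. The functional $z\mapsto\sup_t\Phi_t(z(t))$ is continuous by (9), and is positively homogeneous of degree $1/2$. Both assertions now follow from Theorem 3. □

**Lemma 11** *Assume* (**U**), *and write $H(u,y)=\{x:u'x\le y\}$.*

*(i) For bounded $y,z$, we have $P(H(u,y)\triangle H(v,z))\le C(|u-v|+|y-z|)$.*

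*(ii) Two slabs of widths $s,s'$, whose unit normals satisfy $0<|u-v|\le1$, have an intersection of probability at most $Css'/|u-v|$.*

*(iii) On $T$, the functions $f_0,g,\zeta$ are bounded away from zero, the $y_i$ are Lipschitz, and the $f_i,c_i$ are Hölder of order $1/2$. Also $|\zeta(u,p)-\zeta(u,p')|\ge c|p-p'|$.*

**Proof.** (i) The densities are locally bounded, so we may take $z=y$ and $0<|u-v|\le1/2$. Use orthonormal coordinates $s_1=u'x$ and $s_2$ in the span of $u$ and $v$. On the symmetric difference,
$$|s_1-y|\le|u-v|(|s_1|+|s_2|),$$
and hence $|s_1-y|\le2|u-v|(|y|+|s_2|)$. Integrating the density bound in (**U**)(ii) over this set proves the claim.

(ii) In the same plane, the intersection is a parallelogram of area at most $Css'/|u-v|$.

(iii) By (i), $P(H(u,y))$ is locally Lipschitz in $(u,y)$. The functions $\nu$ and $\zeta$ are bounded and are the unique solutions of their defining equations, so they are continuous. By compactness, $f_0$, $g$ and $\zeta$ are bounded away from zero. The derivatives of the defining equations are thus bounded below in neighborhoods of fixed size around the solutions. The mean value theorem gives the Lipschitz property, and the Hölder property follows. The last claim holds because the densities of the absolute deviations are uniformly bounded on bounded sets. □

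**Lemma 12** *Assume* (**U**) *and fix $K$. Almost surely, the following hold uniformly in $t,t'\in T$ and $|w|,|w'|\le K\ell^{1/2}$.*

*(i) $\widehat Y_n(t)-Y_n(t)=O((\ell/n)^{3/4})$ and $\Delta_n(t)=D_n(t,\widehat Y_n(t))+o(n^{-3/4})$.*

*(ii) If $|t-t'|\le n^{-1/2}$, then*
$$|Q_n(t,w)-Q_n(t',w')|\le C(n^{1/2}|t-t'|+|w-w'|)^{1/2}+o(1).$$

*(iii) Eventually $|w_n(t)|\le C\ell^{1/2}$, with $C$ not depending on $K$. Also*
$$|w_n(t)-w_n(t')|\le C(\ell|t-t'|)^{1/2}+o(1).$$

*(iv) If $N=n_j\le n<n_{j+1}$, then $Q_n(t,w)-Q_N(t,w)\to0$.*

**Proof.** We first prove (iii). The vector $w_n(t)$ is a linear combination, with Hölder coefficients, of the empirical process at the half-spaces $H(u,y_i(t))$. So (iii) follows from Lemmas 7 and 11.

(i) By Lemmas 7 and 11, the proof of Lemma 8 applies uniformly in $t$, now with $\pi_i=0$ and $r_i(h)=O(|h|^{1+\gamma})$. It gives $\widehat Y_n=O((\ell/n)^{1/2})$. Consequently $\delta_i(h_i)=O((\ell/n)^{3/4})$ and $r_i(h_i)=o(n^{-3/4})$. Insert these bounds in (7) and (8).

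(ii) Lemma 7 gives
$$n^{3/4}\ell^{-1/2}\delta_i(n^{-1/2}h_i)=O(\ell^{1/4}). \tag{10}$$
Hence changing the coefficients from $c_i(t)$ to $c_i(t')$ costs $o(1)$. Each of the six half-spaces involved changes by a set of probability at most $C(|t-t'|+n^{-1/2}|w-w'|)$, and Lemma 7 bounds the effect as claimed.

(iv) We have $n-N=O(n/\ell)$, and each slab has probability $O((\ell/n)^{1/2})$. By Lemma 7, the observations $X_{N+1},\dots,X_n$ contribute $O(n^{1/4}\ell^{1/4})$ to $nD_n(t,n^{-1/2}w)$. Therefore
$$Q_n(t,w)=(1+O(1/\ell))\,Q_N(t,(N/n)^{1/2}w)+O(\ell^{-1/4}).$$
Since $|(N/n)^{1/2}w-w|=O(\ell^{-1/2})$, the claim follows from (ii) and (10). □

The last lemma identifies the local maximum when $w$ is nonrandom.

**Lemma 13** *Assume* (**U**) *and $m+\kappa>0$. Let $N=n_j$, and now write $\ell=\log N$. Let $\Gamma_N$ be a nonrandom set of at most $\ell^C$ pairs $(t_0,w)$ with $t_0\in T$ and $|w|\le K\ell^{1/2}$. Then almost surely, as $j\to\infty$,*
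$$\max_{(t_0,w)\in\Gamma_N}\Big|\sup_{t\in\mathcal B(t_0)}|Q_N(t,w)|-\Phi_{t_0}(w)\Big|\to0.$$

**Proof.** All estimates are uniform over $\Gamma_N$. Write $V_0,V_1,V,\Phi$ for the values at $(t_0,w)$, and note that $V=O(\ell^{1/2})$.

By (10), replacing $c_i(t)$ with $c_i(t_0)$ changes $Q_N$ on $\mathcal B(t_0)$ by $O(\rho^{1/2}\ell^{1/4})=o(1)$ almost surely. After this replacement, $Q_N(t,w)$ becomes
$$Q^0_u+Q^1_t=(N\ell)^{-1/2}S_N(\chi^0_u+\chi^1_t).$$
Here $\chi^0_u$ comes from the central slab and $\chi^1_t$ from the outer slabs. Both are centered and bounded by $CN^{1/4}$.

The three slabs are disjoint and have width $O((\ell/N)^{1/2})$. Across the $i$th slab, the projected density is $f_i(t_0)+O(\ell^{-2})$. Hence
$$\operatorname{Var}\chi^0_u=V_0+O(1/\ell),\quad \operatorname{Var}\chi^1_t=V_1+O(1/\ell),\quad \operatorname{Cov}(\chi^0_u,\chi^1_t)=O(1/\ell). \tag{11}$$

*Upper bound.* By Lemma 12(ii), it suffices to consider a product net in $\mathcal B(t_0)$ of mesh $N^{-1/2}/\ell$. It can be chosen with at most $N^{m/2}\ell^C$ directions and $N^{(m+\kappa)/2}\ell^C$ points.

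Fix $\lambda\in[0,1]$. Bernstein's inequality gives, for centered $\chi$,
$$P\big(|S_N(\chi)|>(2Ns\operatorname{Var}\chi)^{1/2}+s\|\chi\|_\infty\big)\le2e^{-s}.$$
Apply it to $\chi_u^0$ with $s=m\ell/2+\ell^{1/3}$, and to $\lambda\chi^0_u+\chi^1_t$ with $s=(m+\kappa)\ell/2+\ell^{1/3}$. Since $V\ell^{-2/3}\to0$, outside an event of probability $\ell^Ce^{-\ell^{1/3}}$ we have, on the whole net,
$$|Q^0_u|\le\sqrt{mV_0}+o(1),\qquad |\lambda Q^0_u+Q^1_t|\le\sqrt{(m+\kappa)(\lambda^2V_0+V_1)}+o(1).$$
Consequently
$$|Q^0_u+Q^1_t|\le(1-\lambda)\sqrt{mV_0}+\sqrt{(m+\kappa)(\lambda^2V_0+V_1)}+o(1).$$
Take $\lambda=1$ in the first regime of (3), and $\lambda=(mV_1/V_0)^{1/2}$ in the second. In both cases the right side equals $\Phi+o(1)$. As $\ell\sim\sqrt j$, the exceptional probabilities are summable over $\Gamma_N$ and $j$.

*Lower bound.* Fix $\varepsilon>0$. We need only treat pairs with $\Phi\ge\varepsilon$, and for these $V\ge\varepsilon^2/(m+\kappa)$.

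In the two factors of $\mathcal B(t_0)$, choose maximal $N^{-1/2}\ell^2$-separated sets, consisting of $N_0$ directions and $N_1$ levels. By regularity,
$$2\log N_0=m\ell+O(\log\ell),\qquad 2\log N_1=\kappa\ell+O(\log\ell).$$
Let $t=(u,p)$ range over their product, and put $\chi_t=\chi^0_u+\chi^1_t$.

Slabs with different directions overlap with probability $O(N^{-1/2}/\ell)$, by Lemma 11(ii). For equal directions and different levels, the central slabs coincide and all other pairs of slabs are disjoint, by Lemma 11(iii). Together with (11), this gives
$$\operatorname{Cov}(\chi_t,\chi_{t'})=V_0\mathbf 1\{u=u'\}+V_1\mathbf 1\{t=t'\}+O(1/\ell). \tag{12}$$
Let $(G_t)$ be a centered Gaussian vector with the covariance of $(\chi_t)$. Let
$$G_t^*=\sqrt{V_0}\,Z_u+\sqrt{V_1}\,Z_t,$$
where all the $Z_u$ and $Z_t$ are independent standard normal variables.

We first bound $E\max G^*_t$ from below. Let $(x_0,x_1)$ be a nonnegative maximizer in (3) with $x_0^2+x_1^2=m+\kappa$. Put $N'=\min(N_0,\lceil N^{x_0^2/2}\rceil)$, and form $\lfloor N_0/N'\rfloor$ disjoint groups of $N'$ directions. In each group select the direction with the largest $Z_u$. Among the points $t$ with a selected direction, take the one with the largest $Z_t$. The group to which this point belongs is independent of the $Z_u$. Thus
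$$E\max G^*_t\ge\sqrt{V_0}\,M(N')+\sqrt{V_1}\,M(\lfloor N_0/N'\rfloor N_1),$$
where $M(r)=\sqrt{2\log r}+O(1)$ is the expected maximum of $r$ independent standard normal variables. Now
$$2\log N'=x_0^2\ell+O(\log\ell),\qquad 2\log(\lfloor N_0/N'\rfloor N_1)=x_1^2\ell+O(\log\ell),$$
and therefore
$$E\max G^*_t\ge\Phi\sqrt\ell-O(\ell^{1/4}\sqrt{\log\ell}). \tag{13}$$

Next we pass to $G$. Add an independent $N(0,C/\ell)$ variable to each $G_t$. This raises the expected maximum by $O(1)$. By (12), the resulting increments have variances at least as large as those of $G^*$. The Sudakov–Fernique inequality therefore shows that (13) holds for $G$ as well. Since $\operatorname{Var}G_t=O(\ell^{1/2})$, Gaussian concentration gives, for large $N$,
$$P\big(\max G_t\le(\Phi-\varepsilon)\sqrt\ell\big)\le\exp(-c\varepsilon^2\sqrt\ell). \tag{14}$$

Finally we return to the data, using Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). It concerns $N$ i.i.d. centered vectors in $\mathbb R^J$ whose coordinates $\chi$ satisfy, for some $b>0$ and $B\ge1$,
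$$E\chi^2\ge b,\qquad E|\chi|^3\le B,\qquad E\chi^4\le B^2,\qquad Ee^{|\chi|/B}\le2.$$
It states that their sum divided by $N^{1/2}$, and the centered Gaussian vector with the same covariance, assign to any hyperrectangle probabilities differing by at most $C_b\{B^2\log^7(JN)/N\}^{1/6}$.

Here we may take $J=N_0N_1$, $b=\varepsilon^2/\{2(m+\kappa)\}$ and $B=CN^{1/4}\ell^{1/2}$. With (14), we obtain
$$P\Big(\max_t(Q^0_u+Q^1_t)\le\Phi-\varepsilon\Big)\le\exp(-c\varepsilon^2\sqrt\ell)+C_\varepsilon N^{-1/12}\ell^{4/3}.$$
This bound is summable over $\Gamma_N$ and $j$. Apply the Borel–Cantelli lemma, and let $\varepsilon\downarrow0$ along a sequence. □
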